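# On the Value of Overall Structure in De-anonymization: Quantification for Arbitrary Networks with Random Seeds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two copies of an $n$-user network are made by keeping each edge with probability $s$, and each user is a seed with probability $q$. An adversary can minimize the edge difference over the edges to seeds only, or over all edges. We ask how much the second attack gains on an arbitrary fixed network. The answer depends on the *twin gap* $\theta$, the minimum over pairs of users of their squared neighborhood difference divided by their degree sum. Call an attack *reliable* if it de-anonymizes all users with probability at least $1-n^{-2}$. The following hold up to absolute constants, for large $n$ and $s,q\le0.95$. The seed-only attack is reliable if and only if $qs^2\theta\gtrsim\ln n$. The overall attack requires $s^2\theta\gtrsim\ln n$, and it is reliable if also $qs\theta\gtrsim\ln n$. Thus, whenever a small seed rate $q$ suffices for the seed-only attack, rate $O(sq)$ suffices for the overall attack. For $q\ge\sqrt{\ln n/\theta}$, the overall attack has threshold $s\asymp\sqrt{\ln n/\theta}$ on every network. Point–hyperplane incidence graphs show that the saving of a factor $s$ cannot be improved.**

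## I. Introduction

Structure based de-anonymization matches an anonymized network to an auxiliary one, often starting from a few known users called seeds [2]. Ji, Li, Gong, Mittal and Beyah [1] studied this task when the underlying network is arbitrary. They compared two attacks. The *seed-only* attack counts disagreements on edges to seeds, and is a linear assignment problem. The *overall* attack counts all disagreements, and is a quadratic assignment problem. They concluded that the overall attack is much more powerful.

On an arbitrary network, even the direction of this comparison is unclear. Edges between non-seeds add noise as well as signal. A network may also have many approximate symmetries, each of which can fit that noise. We therefore ask: *is the overall attack stronger on every network, and by how much?*

**Contributions.** We answer this question for perfect de-anonymization with random seeds, at failure probability $n^{-2}$. All constants are absolute. The necessary conditions assume that $n$ is large and $s,q\le0.95$.

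(i) We define the twin gap $\theta$, which is computable in time $O(n^3)$. The seed-only attack has threshold $qs^2\theta\asymp\ln n$ on every network (Theorem 1).

(ii) The overall attack needs $s^2\theta\gtrsim\ln n$ (Theorem 2). Our main result is that this suffices once $qs\theta\gtrsim\ln n$ (Theorem 4). We assume nothing about degrees, expansion or automorphisms.

(iii) When $q$ is below a small constant, the overall attack therefore saves a factor $O(s)$ in seeds over a reliable seed-only attack. In the sampling rate, it never saves more than a factor $O(1/\sqrt q)$ (Corollary 1). For $q\ge\sqrt{\ln n/\theta}$, we obtain its threshold on every network (Corollary 2).

(iv) On an explicit family of networks, with $s\le1/2$, the seed requirement in (ii) is necessary (Theorem 5).

## II. Related Work

### A. Random Network Models

The sampling model is due to Pedarsani and Grossglauser [3]. Sharp thresholds are known for Erdős–Rényi (ER) graphs [4][5]. Lyzinski, Fishkind and Priebe [6] analyzed the seed-only attack on dense ER graphs and compared it experimentally with a heuristic for the overall attack. Korula and Lattanzi [7] showed that counting common seeds succeeds on $G(n,p)$ when $qs^2np\gtrsim\ln n$. Mossel and Xu [8] need far fewer seeds. Block models and other independent-edge models are treated in [9][10][11]. These results use the randomness of the underlying network.

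### B. Arbitrary Networks

The seed-based conditions of [1, Theorems 6 and 7] involve only degrees and average densities, and they are not sufficient on all graphs. A union of $\sqrt n$ disjoint cliques of size $\sqrt n$ satisfies them at $s=q=1/2$, although its users are interchangeable. We use the model and questions of [1], but none of its theorems.

Arroyo et al. [12] match a fixed graph to a noisy copy of itself. Their sufficient condition, like that of [11], is a lower bound on the loss of every permutation, and they note that it is hard to verify. Miao et al. [13] express de-anonymizability through graph homomorphisms. Vassaux [14] gives a general partial recovery criterion in terms of self-overlap.

The union bound behind [11][12] does not answer our question. On a regular network, combining it with the loss that random seeds guarantee gives the condition $q^2s^2\theta\gtrsim\ln n$. This is more than the seed-only attack needs. We replace it by $qs\theta\gtrsim\ln n$, together with the necessary condition $s^2\theta\gtrsim\ln n$.

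### C. Techniques

The idea of determining a near-isomorphism from its values on a random sample comes from Babai [15] and Arora, Frieze and Kaplan [16]. Bounding a selected noise term by mutual information is due to Russo and Zou [17], and its combination with chaining to Asadi, Abbe and Verdú [18]. Our telescoping of entropies is in the spirit of correlation rounding [19]. A ratio similar to the twin gap appears in feature matching [20].

In summary, we know of no earlier result that locates the threshold of either attack, within a constant factor, on every network.

## III. System Model, Assumption, and Definition

**Data Model.** The network $G=(V,E)$ is any fixed simple graph on $n$ users. User $i$ has neighborhood $N_i$ and degree $d_i$. We write $L=\ln n$.

**Graph Sampling.** The anonymized graph $G^a$ and the auxiliary graph $G^u$ each keep every edge with probability $s$. Each user joins the seed set $S$ with probability $q$. All these choices are independent. The adjacency indicators of $G,G^a,G^u$ are $G_{ij},A_{ij},B_{ij}$, with zero diagonals.

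**De-anonymization.** A *scheme* is a permutation $\sigma$ of $V$ that fixes every seed. The correct scheme is the identity $\sigma_0$. As in [1], let
$$\Delta_\sigma=\sum_{i\in V}\sum_{w\in V}|A_{iw}-B_{\sigma(i)\sigma(w)}|,\qquad \Delta_\sigma(S)=\sum_{i\in V}\sum_{w\in S}|A_{iw}-B_{\sigma(i)w}|.$$
The *overall attack* minimizes $\Delta_\sigma$ over schemes, and the *seed-only attack* minimizes $\Delta_\sigma(S)$. An attack *succeeds* if $\sigma_0$ is its unique minimizer. It is *reliable* if it succeeds with probability at least $1-n^{-2}$, the confidence level used in the proofs of [1].

For any map $\tau:V\to V$, put
$$O(\tau)=\sum_{\{i,w\}\in E}A_{iw}B_{\tau(i)\tau(w)}.$$
Minimizing $\Delta_\sigma$ is equivalent to maximizing $O(\sigma)$. Minimizing $\Delta_\sigma(S)$ is equivalent to maximizing $\sum_{i\notin S}\sum_{w\in S}A_{iw}B_{\sigma(i)w}$.

**Twin Gap.** For $i\ne j$, let $D_{ij}=(N_i\triangle N_j)\setminus\{i,j\}$ and $b_{ij}=|D_{ij}|$. With the convention $0/0=0$, define
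$$\theta_{ij}=\frac{b_{ij}^2}{d_i+d_j},\qquad \theta=\min_{i\ne j}\theta_{ij}.$$
For example, $G(n,p)$ has $\theta\asymp np$ with high probability when $p\le1/2$ and $np\gg\ln n$.

**Measuring $\sigma$.** Give user $i$ the weight $r_i=\sqrt{\theta(d_i+\theta)}$. For a permutation $\sigma$, define
$$M(\sigma)=\sum_{i:\sigma(i)\ne i}r_i,\qquad \delta(\sigma)=|\{e\in E:\sigma(e)\notin E\}|,\qquad \delta_i(\sigma)=|\{w:G_{iw}\ne G_{\sigma(i)\sigma(w)}\}|.$$
Then $\mathbb E[O(\sigma_0)-O(\sigma)]=s^2\delta(\sigma)$.

**Lemma 1.** *Suppose $\theta>0$.*

*(a) $\theta\le r_i\le2n$ and $d_i\le r_i^2/\theta$. For $i\ne j$, $b_{ij}\ge\max\{r_i,r_j\}/2$.*

*(b) $\sum_i\delta_i(\sigma)=4\delta(\sigma)$ and $|r_{\sigma(i)}-r_i|\le\delta_i(\sigma)/2$.*

*(c) If $\sigma(i)\ne i$, then $\delta_i(\sigma)$ is at least the number of users in $D_{i,\sigma(i)}$ that $\sigma$ fixes.*

## IV. Quantification for Arbitrary Networks

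The theorems and Lemma 1 are proved in the Appendix. Below, $c_1,C_1>0$ are absolute constants and $C_0=10^{11}$.

### A. Seed-only Quantification

**Theorem 1.** *(i) If $qs^2\theta\ge72L$, the seed-only attack is reliable. (ii) If $s,q\le0.95$, it fails with probability at least $c_1\exp(-C_1qs^2\theta)$.*

### B. Quantification with Overall Structural Information

We begin with the obstruction that comes from swapping two users.

**Theorem 2.** *Let $s,q\le0.95$. If $G$ has $u$ disjoint pairs of users with $\theta_{ij}\le\theta'$, then the overall attack succeeds with probability at most $\exp(-c_1u\,e^{-C_1s^2\theta'})$.*

In particular, there is an absolute $c_2>0$ such that, for large $n$ and $s,q\le0.95$,
$$\text{seed-only reliable}\Rightarrow qs^2\theta\ge c_2L,\qquad\text{overall reliable}\Rightarrow s^2\theta\ge c_2L.\tag{1}$$

The next theorem controls all permutations at once. It does not involve seeds.

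**Theorem 3.** *Suppose $s^2\theta\ge C_0L$. With probability at least $1-n^{-3}$, every permutation $\sigma\ne\sigma_0$ satisfies*
$$O(\sigma_0)-O(\sigma)>\frac{s^2}{2}\,\delta(\sigma)-C_0\frac{sL}{\theta}\,M(\sigma).$$

So only very accurate approximate symmetries can compete with the truth. The reason is that a permutation with small $\delta(\sigma)$ is almost determined by its values on a small sample. There are therefore few essentially different competitors. Random seeds exclude all of them, which gives the main result.

**Theorem 4.** *If $s^2\theta\ge C_0L$ and $qs\theta\ge32C_0L$, the overall attack is reliable.*

### C. Comparison of the Two Attacks

Combining (1) with Theorems 1(i) and 4 gives two corollaries. In both, $C$ is a large absolute constant, $n$ is large, and $s,q\le0.95$.

**Corollary 1.** *On every network:*

*(i) If the seed-only attack is reliable at $(s,q)$ and $q\le1/C$, then the overall attack is reliable at $(s,Csq)$.*

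*(ii) If the overall attack is reliable at $(s,q)$, then the seed-only attack is reliable at every $(s',q')$ with $q's'^2\ge Cs^2$.*

**Corollary 2.** *Let $s_*=\sqrt{L/\theta}$ and suppose $q\ge s_*$. The overall attack is reliable if $s\ge Cs_*$, and it is not reliable if $s\le s_*/C$.*

Below $s_*/C$, revealing 95% of the users does not make the overall attack reliable. Above $Cs_*$, revealing a fraction $s_*$ does, and this fraction vanishes whenever $\theta\gg\ln n$. This is a rigorous counterpart of the abrupt drop in the seed requirement reported in [1, Fig. 1].

## V. Tightness

### A. The Number of Seeds

Let $H_\kappa$ be the bipartite graph on two copies of $\mathbb F_2^\kappa\setminus\{0\}$, with $x$ adjacent to $y$ when $\langle x,y\rangle=1$. It has $n=2(2^\kappa-1)$ users, degree $2^{\kappa-1}$, and $\theta=2^{\kappa-2}=(n+2)/8$.

**Theorem 5.** *There is an absolute $c_3>0$ with the following property. If $s\le1/2$, $s^2\theta\ge1$ and $qs\theta\le c_3L$, then the overall attack on $H_\kappa$ fails with probability tending to $1$ as $\kappa\to\infty$.*

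Hence, for $\sqrt{C_0L/\theta}\le s\le1/2$, the overall attack on $H_\kappa$ needs $\Theta(L/s)$ seeds. The seed-only attack needs $\Theta(L/s^2)$. The factor $s$ in Corollary 1(i) is therefore optimal.

### B. The Randomness of Seeds

For a fixed seed set, the comparison can reverse. Take a clique on $a$ users and add $\Lambda=\lceil C\ln a\rceil$ seeds. Attach the clique users to subsets of the seeds that pairwise differ in at least $\Lambda/4$ places. Random subsets have this property with high probability. Let $s=1/2$.

The Bernstein estimate in the proof of Theorem 1(i), applied to this fixed $S$, bounds the seed-only failure probability by $n^2e^{-s^2\Lambda/288}$. That attack is therefore reliable. However, any two clique users have $\theta_{ij}\le\Lambda^2/(2a-2)$. By the proof of Theorem 2, the overall attack succeeds with probability only $e^{-\Omega(a)}$. A similar effect was observed experimentally in [6].

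## VI. Discussion, Limitations, and Future Work

**Discussion.** A data owner can compute $\theta$ without enumerating permutations. For a fixed seed rate $0<q\le0.95$, the polynomial-time seed-only attack and the overall attack have thresholds within a constant factor on every network. On ER graphs with $p\le1/2$, the condition $s^2\theta\gtrsim\ln n$ has the order of the limit for all attacks [5].

**Limitations.** (i) Our necessary conditions concern these two attacks. They are not privacy guarantees against other attacks.

(ii) The thresholds refer to failure probability $n^{-2}$. At constant failure probability, our bounds on $s^2\theta$ differ by a factor $\ln n$ in general. For the overall attack, Theorem 2 closes this gap when $n^{\Omega(1)}$ disjoint pairs have gap $O(\theta)$.

(iii) Two users with the same neighbors force $\theta=0$, and we do not treat partial de-anonymization.

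(iv) The constants are not optimized, and Theorem 4 does not give an efficient algorithm.

**Future Work.** It would be useful to have a user-by-user version of Theorem 4. We also do not know whether a polynomial-time attack can save the same factor $s$ on every network.

## VII. Conclusion

With random seeds, one statistic of user pairs governs both edge-difference attacks on any network. The seed-only attack needs seed rate of order $\ln n/(s^2\theta)$ to be reliable. When this rate is small, the overall attack needs at most $O(s)$ times as many seeds, and some networks allow no greater saving.

## Appendix

We use natural logarithms and the following standard facts.

- **Chernoff bounds.** A binomial $X$ with mean $\mu$ satisfies $\Pr(X\le\mu/2)\le e^{-\mu/8}$. For $R\ge6\mu$, it satisfies $\Pr(X\ge R)\le2^{-R}$.
- **Finner's inequality [21].** Let $f_l\ge0$ be functions of independent variables, and suppose each variable enters at most $K$ of them. Then $\mathbb E\prod_lf_l\le\prod_l(\mathbb Ef_l^K)^{1/K}$.
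- **Information inequality (cf. [17]).** Suppose $\mathbb E_Pe^{f(\tau,X)}\le1$ for each fixed $\tau$. Under any joint law of $(\tau,X)$ in which $X\sim P(\cdot\mid\mathcal B)$, we have $\mathbb Ef(\tau,X)\le I(\tau;X)+\ln(1/P(\mathcal B))$. This is the Donsker–Varadhan inequality relative to $\mathrm{law}(\tau)\otimes P$.
- **Sudakov minoration for signs [22].** Let $v^1,\dots,v^N$ have pairwise Euclidean distances at least $a$ and entries bounded by $1$ in absolute value. For a vector $\eta$ of independent uniform signs, $\mathbb E\max_l\langle v^l,\eta\rangle\ge c\min\{a\sqrt{\ln N},a^2\}$, with $c>0$ absolute.

***Proof of Lemma 1*:** We have $\theta\le\theta_{ij}\le b_{ij}\le\min\{n,d_i+d_j\}$. This gives the bounds on $r_i$, and also
$$r_i^2+r_j^2=\theta(d_i+d_j+2\theta)\le3\theta(d_i+d_j)\le3b_{ij}^2.$$
This proves (a).

Exactly $2\delta(\sigma)$ pairs change adjacency under $\sigma$, and each is counted at both endpoints. Also $|d_i-d_{\sigma(i)}|\le\delta_i(\sigma)$, and $|r_i-r_j|=\theta|d_i-d_j|/(r_i+r_j)\le|d_i-d_j|/2$. This proves (b).

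For (c), a fixed user $w\in D_{i,\sigma(i)}$ satisfies $G_{iw}\ne G_{\sigma(i)w}=G_{\sigma(i)\sigma(w)}$. □

***Proof of Theorem 1(i)*:** For $i\ne j$, let
$$\Phi_{ij}=\sum_{w\ne i,j}\mathbf 1_{w\in S}\,(A_{iw}B_{iw}+A_{jw}B_{jw}-2A_{iw}B_{jw}).$$
The terms are independent and lie in $[-2,2]$. A term has mean $qs^2$ if $w\in D_{ij}$, and mean $0$ otherwise. At most $d_i+d_j$ terms can be nonzero, and each has second moment at most $8qs^2$. Bernstein's inequality gives
$$\Pr(\Phi_{ij}\le0)\le\exp(-qs^2\theta_{ij}/18)\le n^{-4}.$$
So with probability at least $1-n^{-2}$, all $\Phi_{ij}$ are positive. On that event, every scheme $\sigma\ne\sigma_0$ satisfies
$$\sum_{i\notin S}\sum_{w\in S}A_{iw}(B_{iw}-B_{\sigma(i)w})=\frac12\sum_{i:\sigma(i)\ne i}\Phi_{i,\sigma(i)}>0.\qquad\square$$

***Proof of Theorems 1(ii) and 2*:** Swapping two non-seeds $i,j$ lowers $O$ by
$$\Psi=\sum_{w\ne i,j}(A_{iw}-A_{jw})(B_{iw}-B_{jw}).$$
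It lowers the seed-only score by the same sum with the factors $\mathbf 1_{w\in S}$ inserted. Put $\pi=s^2$ in the first case and $\pi=qs^2$ in the second. We claim that in both cases
$$\Pr(\Psi\le0)\ge c\,e^{-C\pi\theta_{ij}}\tag{2}$$
for absolute $c,C>0$.

The terms of $\Psi$ are independent. Each $w\in D_{ij}$ contributes a Bernoulli$(\pi)$ term. Each common neighbor contributes $+1$ or $-1$ with probability $\nu/2$ each, and $0$ otherwise, where $\nu=4\pi(1-s)^2\ge\pi/100$.

Let $x=\pi b_{ij}$ and $y=\nu|N_i\cap N_j|$. If $x=0$, then $\Psi$ is symmetric and (2) holds. Otherwise $d_i+d_j\le3b_{ij}+2|N_i\cap N_j|$, so $x^2/(x+y)\le200\pi\theta_{ij}$. It thus suffices to prove (2) with $x^2/(x+y)$ in place of $\pi\theta_{ij}$.

*Case $y\le4x+32$.* Here $\Pr(\Psi\le0)\ge\frac12(1-\pi)^{b_{ij}}\ge\frac12e^{-3x}$, and $x\le1+37x^2/(x+y)$.

*Case $y>4x+32$.* Put $\alpha=(x+3\sqrt y)/y<1$. Change the probabilities of $\pm1$ to $\nu(1\mp\alpha)/2$. The new law has relative entropy at most $y\alpha^2\le2x^2/y+18$ with respect to the old one. Under it, $\Psi$ has mean $-3\sqrt y$ and variance at most $5y/4$, so $\Psi\le0$ with probability at least $1/2$. Data processing for relative entropy gives $\Pr(\Psi\le0)\ge\exp(-4x^2/y-38)$. Since $x+y\le5y/4$, this proves (2).

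The event $i,j\notin S$ is independent of $\Psi$ and has probability at least $1/400$. Applying (2) to a pair attaining $\theta$ proves Theorem 1(ii).

For Theorem 2, put $p=ce^{-Cs^2\theta'}$ and condition on $S$. Success requires $\Psi>0$ for each of the $u'$ given pairs that contain no seed. Each edge meets at most two pairs, so Finner's inequality bounds this probability by $(1-p)^{u'/2}\le(1-p/2)^{u'}$. Averaging over $S$ gives at most $(1-p/800)^u$. □

***Proof of Theorem 3*:** Write $X=(A,B)$, with law $P$. Let $Z(\tau)=O(\tau)-\mathbb E_PO(\tau)$ and $\beta=sL/\theta$. Say that user $i$ has *level* $\ell(i)=j\ge0$ if $2^j\theta\le r_i<2^{j+1}\theta$.

Suppose the theorem fails. Then, with probability more than $n^{-3}$, some $\sigma\ne\sigma_0$ satisfies
$$Z(\sigma)-Z(\sigma_0)\ge\tfrac12s^2\delta(\sigma)+C_0\beta M(\sigma).\tag{3}$$
Let $\sigma=\sigma(X)$ be the first such permutation in a fixed order. By pigeonhole, there is an event $\mathcal B$ with $P(\mathcal B)\ge n^{-5}$ on which $\sigma$ moves a fixed number $k\ge2$ of users, and the highest level of a moved user is a fixed $j^*$.

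From now on $X\sim P(\cdot\mid\mathcal B)$, and probabilities and entropies refer to this law unless marked with $P$. Put $\bar\delta=\mathbb E\delta(\sigma)$ and $\bar M=\mathbb EM(\sigma)$. Since $r_i\ge\theta$, we have $skL\le\beta\bar M$.

Call $i$ *exceptional* if $\delta_i(\sigma)>r_i/40$, and let $e_i$ be the probability of this event. Lemma 1(b) gives
$$\sum_ir_ie_i\le160\bar\delta.\tag{4}$$
Call level $j$ *low* if $2^j\theta\le4k$. A moved user whose level is not low is exceptional, because Lemma 1(a) and (c) give $\delta_i\ge r_i/2-k\ge r_i/4$. Applying this to a moved user of level $j^*$ yields
$$2^{j^*}\theta\le4k+160\bar\delta.\tag{5}$$

*Step 1: decoding from a sample.* A *$t$-sample* of $\sigma$ is $Y=(T,\sigma|_T)$, where $T$ contains each user independently with probability $p=1-e^{-t}$, independently of $\sigma$. For level $j$ we use
$$t_j=\frac{200L}{2^j\theta}\le1.$$
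Given a $t_j$-sample and a user $i$ of level $j$, guess $\sigma(i)$ to be the user $x$ that minimizes $|\{w\in T:G_{iw}\ne G_{x\sigma(w)}\}|$.

Fix $\sigma$ for which $i$ is not exceptional, and let $y=\sigma(i)$. By Lemma 1(b), $r_y\ge\frac{79}{80}r_i$. The set $\{w\in V:G_{iw}\ne G_{x\sigma(w)}\}$ has size at most $r_i/40$ for $x=y$. For $x\ne y$, it has size at least $b_{xy}-r_i/40\ge0.4r_i$.

By the Chernoff bounds, each of the $n$ sampled counts falls on the wrong side of $0.2pr_i$ with probability at most $e^{-pr_i/20}$. This is at most $n^{-5}$, because $pr_i\ge t_jr_i/2\ge100L$. Averaging over $\sigma$, the guess is wrong with probability at most $e_i+n^{-4}$.

*Step 2: an approximation of $\sigma$ that carries little information.* For each low level $j$, run the following Markov chain, independently across $j$ given $X$:
$$X\to\sigma\to Y\to\sigma'\to Y'\to W_j.$$
Here $Y$ is a $t_j$-sample of $\sigma$, and $\sigma'$ is drawn from the conditional law of $\sigma$ given $Y$. Next, $Y'$ is a fresh $t_j$-sample of $\sigma'$. Finally, $W_j$ is drawn from the conditional law of $\sigma'$ given $Y'$.

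The pairs $(\sigma,Y)$, $(\sigma',Y)$, $(\sigma',Y')$ and $(W_j,Y')$ all have the same law. So $W_j$ is a permutation distributed as $\sigma$. Applying Step 1 to the four pairs gives, for $\ell(i)=j$,
$$\Pr(W_j(i)\ne\sigma(i))\le4(e_i+n^{-4}).\tag{6}$$

Let $F(t)=H(\sigma|_T\mid T)$ for a $t$-sample. The samples $Y,Y'$ are independent given $\sigma'$, and their union is a $2t_j$-sample of $\sigma'$. Hence
$$I_j:=I(W_j;X)\le I(Y;Y')=2F(t_j)-F(2t_j).$$
Since $2t_j=t_{j-1}$, dividing by $t_j$ gives
$$\frac{I_j}{t_j}\le2\left(\frac{F(t_j)}{t_j}-\frac{F(t_{j-1})}{t_{j-1}}\right).$$
This telescopes over the low levels, which form an initial segment.

Subadditivity gives $F(t)/t\le\sum_iH(\sigma(i))$. Compare the law of $\sigma(i)$ with the law that puts mass $n^{-2}$ on each $x\ne i$ and the rest on $i$. This gives $H(\sigma(i))\le2L\Pr(\sigma(i)\ne i)+2/n$, and these bounds sum to at most $3kL$. Therefore
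$$\sum_{j\text{ low}}\frac{I_j}{t_j}\le6kL.\tag{7}$$

Now define a single map $W$. For a user $i$ of level $j$, set $W(i)=W_j(i)$ if $j$ is low and $|\ell(W_j(i))-j|\le1$. Otherwise set $W(i)=i$. Each $W_j$ is injective, so $W$ is at most 4-to-1. Also $\Pr(W(i)\ne i)\le\Pr(\sigma(i)\ne i)$.

Let $K=\{i:W(i)\ne\sigma(i)\}$. If $i$ is not exceptional, then $|\ell(\sigma(i))-\ell(i)|\le1$ by Lemma 1(b). Such an $i$ can belong to $K$ only if its level $j$ is low and $W_j(i)\ne\sigma(i)$. So $\Pr(i\in K)\le5e_i+4n^{-4}$ by (6), and (4) gives
$$\chi:=\mathbb E\sum_{i\in K}r_i\le800\bar\delta+1.\tag{8}$$

*Step 3: an exponential moment.* Let $\tau,\tau'$ be fixed maps, each at most 5-to-1, that differ exactly on a set $U$. For $0<\lambda\le1/100$, we claim
$$\ln\mathbb E_P\,e^{\lambda(Z(\tau)-Z(\tau'))}\le100\lambda^2s^2\sum_{i\in U}d_i.\tag{9}$$
Indeed, $Z(\tau)-Z(\tau')$ is the sum, over edges $e$ meeting $U$, of the centered versions $\xi_e$ of $A_e(B_{\tau(e)}-B_{\tau'(e)})$. These satisfy $|\xi_e|\le2$ and $\mathbb E_P\xi_e^2\le2s^2$. Each entry of $A$ or $B$ enters at most $50$ of them. Finner's inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give (9).

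*Step 4: chaining.* Let $m\ge1$ be the least integer with $2^m\ge sθ/L$, so that $2^m<2s\theta/L$. Put $\epsilon=10^{-6}$ and $\lambda_h=\epsilon2^{-h}$. For $h\ge0$, define
$$\tau_h(i)=\begin{cases}\sigma(i),&\ell(i)\ge h,\\ W(i),&h-m\le\ell(i)<h,\\ i,&\ell(i)<h-m.\end{cases}$$
Then $\tau_0=\sigma$, and $\tau_h=\sigma_0$ for large $h$. Each $\tau_h$ is at most 5-to-1. The maps $\tau_h$ and $\tau_{h+1}$ differ on
$$U_h=\{i\in K:\ell(i)=h\}\cup\{i:\ell(i)=h-m,\ W(i)\ne i\}.$$
Both $\sigma$ and $W$ fix every user above level $j^*$. So $U_h$ is empty unless $h\le j^*$ or $h-m$ is a low level. Call these values of $h$ *active*.

Let $K_h=\{i\in K:\ell(i)\ge h\}$. The pair $(\tau_h,\tau_{h+1})$ is determined by the $W_j$ with $j\ge h-m$ and the partial map $\sigma|_{K_h}$. There are at most $n^{2u}$ partial maps with domain size $u$, so the weights $n^{-3u}/2$ sum to at most $1$. Hence $H(\sigma|_{K_h})\le3L\,\mathbb E|K_h|+L$. The $W_j$ are independent given $X$, so
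$$I\big((\tau_h,\tau_{h+1});X\big)\le\sum_{j\ge h-m}I_j+3L\,\mathbb E|K_h|+L,$$
where the sum is over low levels. The information inequality and (9) now give
$$\mathbb E[Z(\tau_h)-Z(\tau_{h+1})]\le100\lambda_hs^2\,\mathbb E\sum_{i\in U_h}d_i+\frac1{\lambda_h}\Big(\sum_{j\ge h-m}I_j+3L\,\mathbb E|K_h|+6L\Big).$$
We sum the four terms over active $h$.

1. We have $d_i\le2^{\ell(i)+1}r_i$ and $s^22^{-m}\le\beta$. So the first term totals at most $200\epsilon(s^2\chi+\beta\bar M)$.
2. By (7), the second totals at most
$$\frac{2^{m+1}}{\epsilon}\sum_j2^jI_j\le\frac{4s\theta}{\epsilon L}\cdot\frac{200L}{\theta}\cdot6kL\le\frac{4800}{\epsilon}\beta\bar M.$$
3. The third totals at most $\frac{6L}{\epsilon}\,\mathbb E\sum_{i\in K}2^{\ell(i)}\le\frac{6L}{\epsilon\theta}\chi$.
4. By (5) and $1/\theta\le s$, the fourth totals at most
$$\frac{6L}{\epsilon}\Big(2^{j^*+1}+\frac{2^{m+3}k}{\theta}\Big)\le\frac{1920L}{\epsilon\theta}\bar\delta+\frac{144}{\epsilon}\beta\bar M.$$

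Insert (8), $L/\theta\le10^{-11}s^2$ and $s^2\le\beta\bar M$. We obtain
$$\mathbb E[Z(\sigma)-Z(\sigma_0)]\le\tfrac14s^2\bar\delta+5\cdot10^9\,\beta\bar M.$$
Since $\beta\bar M>0$, this contradicts the expectation of (3). □

***Proof of Theorem 4*:** By Lemma 1(a), $qb_{ij}\ge q\theta/2\ge40L$. By the Chernoff bound, with probability at least $1-n^{-3}$, all pairs satisfy $|D_{ij}\cap S|\ge qb_{ij}/2$.

On this event, Lemma 1 gives $\delta_i(\sigma)\ge qr_i/4$ for every scheme $\sigma$ and every user $i$ that it moves. Hence $\delta(\sigma)\ge qM(\sigma)/16$. By Theorem 3, with probability at least $1-2n^{-3}\ge1-n^{-2}$, every scheme $\sigma\ne\sigma_0$ satisfies
$$O(\sigma_0)-O(\sigma)>\Big(\frac{qs^2}{32}-C_0\frac{sL}{\theta}\Big)M(\sigma)\ge0.\qquad\square$$

***Proof of Theorem 5*:** We have $n^2/8\le|E|\le n^2/4$ and $sn\ge\sqrt n\gg\kappa$.

The group $\Gamma=GL_\kappa(\mathbb F_2)$ acts on $H_\kappa$ by $x\mapsto gx$ on one side and $y\mapsto(g^{-1})^{\mathsf T}y$ on the other. Its order lies between $2^{\kappa^2-2}$ and $2^{\kappa^2}$. Every $g\ne1$ fixes fewer than half of the points $x$, so it moves at least half of the edges.

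*Some automorphism fits the noise.* For $f\in E$, write $B_f=\zeta_f(1+\eta_f)/2$, with $\zeta_f\sim$ Bernoulli$(2s)$ and independent uniform signs $\eta_f$. Put $v^g_f=A_{g^{-1}f}\,\zeta_f/2$ and $\mu_g=\sum_fv_f^g$. Then
$$O(g)=\mu_g+\langle v^g,\eta\rangle.$$

Each $\mu_g$ has mean $s^2|E|$ and variance at most $(sn)^2$. By the inequalities of Chebyshev and Markov, with probability $1-o(1)$ the set
$$\Gamma'=\{g:|\mu_g-s^2|E||\le\sqrt\kappa\,sn\}$$
contains at least half of $\Gamma$. For $g\in\Gamma'$, we have $\|v^g\|_2^2=\mu_g/2\le(sn)^2$.

For $g\ne g'$, at least $|E|/2$ edges $f$ satisfy $g^{-1}f\ne g'^{-1}f$. Each edge lies in at most two of the pairs $\{g^{-1}f,g'^{-1}f\}$, so we can choose $|E|/6$ of these pairs that are disjoint. Each chosen pair independently contributes $1/4$ to $\|v^g-v^{g'}\|_2^2$ with probability $4s^2(1-s)\ge2s^2$. Hence $\|v^g-v^{g'}\|_2\ge sn/14$, except with probability $e^{-s^2|E|/24}$. Since $s^2|E|\ge n/8\gg\kappa^2$, this holds for all $g\ne g'$ with probability $1-o(1)$.

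Condition on $A$ and $\zeta$ satisfying these properties. By Sudakov minoration, $\max_{g\in\Gamma'}\langle v^g,\eta\rangle$ has mean $\Omega(\kappa sn)$. By the Efron–Stein inequality, its variance is at most $4(sn)^2$. Separately, Chebyshev's inequality gives $O(\sigma_0)\le s^2|E|+\sqrt\kappa\,sn$ with probability $1-o(1)$. So there is an absolute $c_4>0$ such that, with probability $1-o(1)$, some $g\in\Gamma$ satisfies
$$O(g)\ge O(\sigma_0)+c_4\kappa sn.\tag{10}$$

*The seeds do not exclude it.* We have $qn\le8c_3\kappa/s$, so $|S|\le16c_3\kappa/s$ with probability $1-o(1)$. Fix such an $S$. For each $g$, choose a scheme $g_S$ that agrees with $g$ outside $S\cup g^{-1}(S)$. This is possible because $g$ maps the remaining users injectively into $V\setminus S$.

The loss $O(g)-O(g_S)$ is at most $\sum_eA_eB_{g(e)}$, summed over the edges $e$ that meet $S\cup g^{-1}(S)$. There are at most $|S|n$ such edges, so this sum is binomial with mean at most $16c_3\kappa sn$. It exceeds $96c_3\kappa sn$ with probability at most $2^{-96c_3\kappa sn}=o(2^{-\kappa^2})$. A union bound covers all $g\in\Gamma$.

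Take $c_3=c_4/100$. Then (10) gives a scheme with $O(g_S)>O(\sigma_0)$, and the overall attack fails. □
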